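# Does Majority Voting Stabilize a Bagged Binary Predictor?

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging bootstrap predictors makes a forecast less sensitive to its training sample. A majority vote over them returns another hard threshold, so it is not clear that it stabilizes anything. In this paper we compare the instability of the voted and the original predictor, for an arbitrary binary function of $k$ asymptotically normal estimates, on average over the local parameter. For $k\ge2$, voting is guaranteed not to raise the variance if and only if the bootstrap samples are half the size of the training sample. The ordinary bootstrap has such a guarantee for forecast reversals over half a rolling window, and at no other horizon. At any horizon, voting raises instability by at most a factor $C\sqrt{k\log 2k}$, and a factor $c\sqrt k$ can occur. Over all $k$, the worst factor has exact order $\lambda^{1/4}\sqrt{\log\lambda}$, where $\lambda\ge2$ is the ratio of the bootstrap variance to the variance of the revision in the estimates. The same results hold for median-bagged quantile predictors.

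**Key Words:** Bagging, Binary prediction, Forecast instability, Majority voting, Quantile prediction, Rolling window, Threshold dynamics.

**JEL Classification:** C14, C22, C53.

## 1 Introduction

The usual case for bagging (Breiman 1996) is that it makes a forecast depend less on the accidents of the training sample. For bagging by averaging this is well understood. Bühlmann and Yu (2002) show that averaging softens hard thresholds. Soloff, Barber and Willett (2024a) prove that it stabilizes every bounded learner, and Barber and Samworth (2026) treat more general perturbations of the data.

A binary forecast, however, is bagged by a vote. Lee and Yang (2006) study voted signs of quantile forecasts estimated on rolling windows. Their Remark 2 points out that the voted predictor is still an indicator, so that the smoothing explanation is unavailable. They compare expected costs and find no large sample gain for their linear predictor. In this paper we ask the question that their remark leaves open: *is the voted predictor more stable than the predictor it replaces?*

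Recent work avoids the final threshold. Soloff, Barber and Willett (2024b) report a set of labels, and Barnhard, Opocher and Singh (2026) keep the vote share as a randomized decision. To our knowledge, the hard vote has not been compared with its own base predictor uniformly over predictors.

We make this comparison for arbitrary functions of finitely many estimates, a class that includes signs of pretest forecasts. Let $v$ be the variance that resampling adds to the standardized estimates, and $s$ the variance of their change on retraining. With two or more estimates, voting is safe for every predictor exactly when $v=s$. Otherwise it can do harm. The harm is bounded uniformly in $v$ and $s$ for a fixed number of estimates, and we find its exact order when that number is unrestricted.

Several ideas come from elsewhere. In large samples a vote turns out to be one step of the thresholding scheme of Merriman, Bence and Osher (1994). Once this is seen, sufficiency of $v=s$ follows from the energy argument of Esedoglu and Otto (2015); see also Goles-Chacc, Fogelman-Soulié and Pellegrin (1985). The effect of boundary curvature on bootstrap probabilities is known from Efron and Tibshirani (1998). Our upper bounds count zeros along lines, as in Donnelly and Fefferman (1988) and Kane (2011). They also use rotation subadditivity (Kindler and O'Donnell 2012) and the link between surface area and Hermite degree (Klivans, O'Donnell and Servedio 2008). We believe that the necessity of $v=s$ and the bounds of Section 4 are new for the thresholding scheme as well as for bagging.

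Section 2 defines the predictors and their instability. Section 3 determines when voting is always safe. Section 4 bounds the harm in the other cases. Section 5 treats quantile predictors, and Section 6 concludes. Three lemmas are proved in the Appendix.

## 2 Voted-Bagging Predictor

### 2.1 Large sample form of the vote

Let $\hat\beta(\mathcal D_t)\in\mathbb R^k$ be estimated on a rolling window $\mathcal D_t$ of size $R$, with asymptotic covariance $\Sigma$. Put
$$Z_t=R^{1/2}\Sigma^{-1/2}(\hat\beta(\mathcal D_t)-\beta_0).$$
Hold the input vector of the forecast fixed. A *rule* is a measurable function $f:\mathbb R^k\to\{-1,1\}$. The original and the voted predictors are
$$\hat G_t=\mathbf 1(f(Z_t)=1),\qquad \hat G^B_t=\mathbf 1(\mathbb E^*f(Z_t^*)>0),$$
where $Z_t^*$ uses the bootstrap estimate in place of $\hat\beta(\mathcal D_t)$. The rule, including any critical values in it, is the same in every resample.

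**Assumption 1.** Under a sequence of processes with local parameter $\theta\in\mathbb R^k$, $(Z_t,Z_{t+h})\to^d(\theta+W,\theta+W')$. Here $W,W'$ are jointly Gaussian, each $N(0,I)$, with cross-covariance $(1-s/2)I$, and $s=2\lim\min(h/R,1)>0$.

**Assumption 2.** At both dates, the conditional law of $Z^*-Z$ converges weakly in probability to $N(0,vI)$, with $v>0$.

**Assumption 3.** The rule $f$ is continuous almost everywhere.

Assumptions 1 and 2 are the usual limits for asymptotically linear estimators under weak dependence. See Fitzenberger (1997) for regression quantiles and the block bootstrap. Resamples of size $m$ correspond to $v=\lim R/m$ with replacement, and to $v=\lim R/m-1$ without replacement.

Throughout, $\xi,\xi',g$ are independent standard normal vectors, $C,c$ are positive universal constants, and $\operatorname{sgn}0=-1$. Define the vote margin and the voted rule by
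$$u(x)=P_vf(x)\equiv\mathbb Ef(x+\sqrt v\,\xi),\qquad f^B=\operatorname{sgn}u .$$
When $v=1$, we have $u(x+z)=\mathbb E[f(x+\xi)e^{z\cdot\xi-z\cdot z/2}]$, which is entire in $z\in\mathbb C^k$. Expanding $f(x+\cdot)=\sum_\nu f_\nu(x)H_\nu$ in orthonormal Hermite polynomials gives
$$u(x+z)=\sum_\nu f_\nu(x)\frac{z^\nu}{\sqrt{\nu!}},\qquad |u(x+iy)|\le e^{|y|^2/2}. \tag{1}$$

**Proposition 1.** *Under Assumptions 1–3, $\Pr(\hat G_t\ne\hat G_{t+h})\to\Pr(f(\theta+W)\ne f(\theta+W'))$. The same holds with $\hat G^B$ and $f^B$.*

**Proof:** The first claim is the continuous mapping theorem. If $\mu_R\Rightarrow N(0,vI)$ and $z_R\to z$, Assumption 3 gives $\int f(z_R+\cdot)\,d\mu_R\to u(z)$. The convergence is therefore uniform on compact sets. By tightness and a subsequence argument, $\mathbb E^*f(Z^*)-u(Z)\to^p0$ at both dates. By (1), after rescaling, $u$ is analytic and not identically zero. Its zero set is null, so the continuous mapping theorem applies again. ■

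For the predictor of Lee and Yang, $f$ is the sign of an affine function and $f^B=f$. This agrees with their large sample conclusion. For nonlinear rules the vote can have a first order effect.

### 2.2 Measuring instability

Voting moves the decision boundary toward some values of $\theta$ and away from others. We therefore average over $\theta$, using the diffuse density $w(\theta)\propto e^{-\eta|\theta|}$:
$$I_s(f)=\int\Pr\big(f(\theta+W)\ne f(\theta+W')\big)\,w(\theta)\,d\theta .$$
For $s=2$, the probability is twice the limiting variance of the binary predictor, which is the measure of instability in equation (5) of Lee and Yang. For $s<2$, it is the probability that rolling the window reverses the forecast. We study the worst ratio
$$K=\limsup_{\eta\to0}\ \sup_f\ \frac{I_s(f^B)}{I_s(f)},$$
over all rules that are not almost everywhere constant. Linear rules show that $K\ge1$. Voting is *safe* if $K=1$.

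It is easier to work with
$$S_t(f)=\int\Pr\big(f(x)\ne f(x+\sqrt t\,\xi)\big)\,w(x)\,dx .$$
Below, $o(1)$ refers to $\eta\to0$ with $k,s,v$ fixed, and is uniform in $f$.

**Lemma 1.** *Fix $s,T>0$.*

*(a) Let $U,U'$ be centered and jointly Gaussian, with i.i.d. coordinate pairs, coordinate variances at most $T$, and $U'-U\sim N(0,sI)$. Uniformly over such pairs,*
$$\int\Pr(f(x+U)\ne f(x+U'))\,w(x)\,dx=(1+o(1))S_s(f).$$

*(b) Uniformly in $t\le T$, $\;S_t(f)\le(1+o(1))\max(2,\lceil\sqrt{t/s}\,\rceil)\,S_s(f)$.*

Thus $S_s$ may replace $I_s$ in the definition of $K$. By rescaling, $K=K_k(\lambda)$ depends only on $k$ and $\lambda=v/s$. For a periodic rule, $S_t(f)$ converges as $\eta\to0$ to the corresponding mean over one period, which we denote by $\bar S_t(f)$.

Where $f^B(x)\neq f(x)$, at least half of the votes disagree with $f(x)$. Hence
$$\int_{\{f\ne f^B\}}w\le2S_v(f). \tag{2}$$

## 3 When Voting Is Safe for Every Binary Predictor

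**Proposition 2.** *(a) If $v=s$, then for every rule and every $\eta\le1$,*
$$I_s(f)-I_s(f^B)\ge2\int_{\{f\ne f^B\}}\big(|u|-\eta\,\mathbb Ee^{|W|}\big)\,w. \tag{3}$$
*In particular, $K_k(1)=1$.*

*(b) If $k\ge2$ and $v\ne s$, then $K_k(v/s)>1$.*

**Proof:** (a) Let $\theta\sim w$, $Z=\theta+W$, $Z'=\theta+W'$ and $\delta=f^B-f$. Since $I_s(f)=\frac12(1-\mathbb Ef(Z)f(Z'))$,
$$I_s(f)-I_s(f^B)=\mathbb E\,\delta(Z)f(Z')+\tfrac12\mathbb E\,\delta(Z)\delta(Z'). \tag{4}$$
Given $\theta$ and the Gaussian component common to $W$ and $W'$, the vectors $Z,Z'$ are i.i.d. So the last term is nonnegative. The first term equals
$$\int\delta(x)\,\mathbb E[f(x+W'-W)\,w(x-W)]\,dx .$$
Now $|w(x-W)-w(x)|\le\eta e^{|W|}w(x)$, and $\mathbb Ef(x+W'-W)=u(x)$ because $s=v$. On $\{f\ne f^B\}$ we have $|\delta|=2$ and $\delta u=2|u|$. This proves (3). Then (2) and Lemma 1 give $K_k(1)=1$.

(b) We use two coordinates $(x,y)$ and perturb a pattern of stripes. For $a>0$ and $|b|<a/2$, let
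$$F(x;b)=\begin{cases}1&\text{if }\operatorname{dist}(x,2a\mathbb Z)<a/2+b,\\-1&\text{otherwise.}\end{cases} \tag{5}$$
For a function $b(y)$, put $f_b(x,y)=F(x;b(y))$.

Let $\vartheta_t$ be the $2a$-periodization of the $N(0,t)$ density. It is even and strictly decreasing on $[0,a]$. Set $A_t=\vartheta_t(0)-\vartheta_t(a)$ and $B_t=\vartheta_t(0)+\vartheta_t(a)$. The function
$$U_t(x;b)=P_tF(\cdot\,;b)(x)=2\int_{-a/2-b}^{a/2+b}\vartheta_t(x-x')\,dx'-1$$
is smooth, even in $x$, and strictly decreasing on $[0,a]$. At $(x,b)=(a/2,0)$,
$$U_t=0,\qquad\partial_xU_t=-2A_t,\qquad\partial_bU_t=2B_t. \tag{6}$$

Take $b(y)=\varepsilon\cos\omega y$, and write $\Lambda_t=(B_t/A_t)e^{-t\omega^2/2}$. The margin $\mathbb EU_v(x;b(y+\sqrt v\xi_2))$ is also strictly decreasing in $x\in[0,a]$. By (6) and the implicit function theorem, $f_b^B=f_{\tilde b}$ for a periodic function
$$\tilde b(y)=\Lambda_v\,\varepsilon\cos\omega y+O(\varepsilon^2),$$
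uniformly in $y$.

Next let $Q(b,b')=(2a)^{-1}\int_{-a}^aF(x;b)U_s(x;b')\,dx$. This function is smooth and symmetric, and $\partial_bQ=(2/a)U_s(a/2+b;b')$. By (6),
$$Q(b,b')=Q(0,0)+\frac2a\big[2B_sbb'-A_s(b^2+b'^2)\big]+O(|b|^3+|b'|^3).$$
The quantity $1-2\bar S_s(f_b)$ is the mean over $y$ of $\mathbb EQ(b(y),b(y+\sqrt s\xi_2))$. Therefore
$$\bar S_s(f_b)=\bar S_s(f_0)+\frac{A_s}a(1-\Lambda_s)\varepsilon^2+O(\varepsilon^3).$$
The same calculation applies to $\tilde b$, so
$$\bar S_s(f_b^B)-\bar S_s(f_b)=\frac{A_s}{a}(1-\Lambda_s)(\Lambda_v^2-1)\varepsilon^2+O(\varepsilon^3). \tag{7}$$

We have $\Lambda_t>1$ exactly when $\omega^2<\omega_t^2\equiv(2/t)\log(B_t/A_t)$. As $a\to\infty$, $\omega_t^2\sim(8/t)e^{-a^2/(2t)}$. Hence $\omega_s\ne\omega_v$ for large $a$. If $\omega$ lies strictly between them, (7) is positive for small $\varepsilon$. ■

For the variance, $s=2$. The safe resample size is therefore $m=R/2$ with replacement, or $m=R/3$ without replacement. The ordinary bootstrap has $v=1$, and is safe only at the horizon $h=R/2$. Averaging needs no such matching: for squared revisions, Jensen's inequality gives a factor of one for all $s$ and $v$.

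**Remark 1.** The factor of two has a finite sample explanation. Suppose that two training sets $\mathcal D,\mathcal D'$ are i.i.d. given a process drawn from some prior. For any binary learner $f$, let $f^B(\mathcal D)=\operatorname{sgn}\mathbb E[f(\mathcal D')\mid\mathcal D]$. Both terms in the analogue of (4) are then nonnegative. The voters should thus imitate a *new sample*. Its estimate differs from the current one by two sampling errors, and the ordinary bootstrap supplies only one.

**Remark 2.** The gain can be strict. If $v=s$ and $\{f\ne f^B\}$ has finite volume, (4) remains valid for the difference of reversal probabilities integrated with $w\equiv1$. It shows that the gain is at least $2\int_{\{f\ne f^B\}}|u|$.

Consider the sign of a pretest forecast, $f=\operatorname{sgn}(z_1+z_2\mathbf 1(|z_2|>1.96))$. It differs from a linear rule only on a bounded set, so Gaussian decay makes the volume finite. If $f^B=f$ almost everywhere, then $u$ vanishes on a segment of the line $z_1=0$, and by analyticity on the whole line. But $u(0,z_2)\to1$ as $z_2\to\infty$. So half-sample voting strictly lowers the integrated variance of this predictor.

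## 4 How Much Voting Can Destabilize a Binary Predictor

The margin $u$ is smooth, but it may be very small and change sign very often. The next results measure how far this can go. Write
$$\kappa=\min\{k,\ \max(1,\sqrt\lambda)\}.$$
In this section we normalize $v=1$, so that $s=1/\lambda$.

### 4.1 Upper bound

We use two lemmas and one published inequality.

**Lemma 2.** *Let $U$ be entire and real on the real axis, with $|U(z)|\le e^{(\operatorname{Im}z)^2/2}$. For real $\tau$, define*
$$r(\tau)=\inf\Big\{r\ge0:\max_{|z-\tau|\le r}|U(z)|\ge e^{-r^2}\Big\},\qquad r_\ell=\min(r,\ell)\,\mathbf 1(r\ge1/5).$$
*If $\log w$ is $\eta$-Lipschitz on $\mathbb R$ and $0<\sigma\le\ell$, then*
$$\int\mathbf 1\big(\operatorname{sgn}U(\tau)\ne\operatorname{sgn}U(\tau+\sigma)\big)w\,d\tau\le\int\big[\mathbf 1(r>\ell)+90\sigma e^{2\eta\ell}r_\ell\big]w\,d\tau .$$

**Lemma 3.** *Let $M(x,g)=\max_{z\in\mathbb C,\,|z|\le1/2}|u(x+zg)-f(x)|^2$. Then*
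$$\int\mathbb EM(x,g)\,w(x)\,dx\le(C+o(1))\sup_{t\le1}S_t(f).$$

**Anti-concentration** (Carbery and Wright 2001, Theorem 8). *If $p$ is a nonzero real polynomial of degree at most $j$, where $j\ge1$, then for all $\varepsilon>0$,*
$$\Pr\big(|p(g)|\le\varepsilon(\mathbb Ep(g)^2)^{1/2}\big)\le Cj\varepsilon^{1/j}.$$

**Proposition 3.** *For all $k\ge1$ and $\lambda>0$, $\;K_k(\lambda)\le C\sqrt{\kappa\log2\kappa}$.*

**Proof:** By (2), $S_s(f^B)\le S_s(f)+(4+o(1))S_1(f)$. Together with Lemma 1(b), this settles the case $s\ge1/100$. Assume from now on that $s<1/100$.

*Step 1: a locally stable rule has a large Taylor term of low degree.* Let $\pi_j(x)=\sum_{|\nu|=j}f_\nu(x)^2$. Then $\sum_j\pi_j=1$ and $\pi_0=u^2$. Define
$$N_\psi(x)=\Pr\big(f(x+\xi)\ne f(x+\xi\cos\psi+\xi'\sin\psi)\big)=\tfrac12\sum_j\pi_j(x)(1-\cos^j\psi).$$
Choose $\psi_0\in[\sqrt s,2\sqrt s]$ with $2-2\cos\psi_0=s$, and set $\Gamma=N_{\psi_0}/\psi_0\le s^{-1/2}$. By Lemma 1(a),
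$$\int\Gamma w\le(1+o(1))\,s^{-1/2}S_s(f). \tag{8}$$
The function $N_\psi$ increases on $[0,\pi/2]$. Splitting a rotation into $\lceil\psi/\psi_0\rceil$ equal parts gives
$$N_\psi\le2\psi\Gamma\qquad(\psi_0\le\psi\le\pi/2). \tag{9}$$
In particular, $u^2\ge1-2\pi\Gamma$. We distinguish three kinds of points.

- A point is *quiet* if $\Gamma<1/100$. There $|u|>e^{-1/25}$.
- A point is *rough* if $N_{\psi_0}>1/16$. There $\Gamma>1/(32\sqrt s)$.
- All other points are *regular*.

At a regular point put $D=1+512\Gamma^2\le C\Gamma^2$. We claim that $\sum_{j\le D}\pi_j\ge1/2$. If $\Gamma\le1/(8\pi)$, then already $\pi_0\ge3/4$. Otherwise (9) applies with $\psi=1/(16\Gamma)$ and gives $N_\psi\le1/8$. Since $\cos^j\psi\le e^{-j\psi^2/2}<1/2$ for $j>D$, the claim follows.

Thus $\pi_j\ge1/(4D)$ for some $j\le D$. Let $p(z)$ be the homogeneous term of degree $j$ in (1). The Hermite component of $p$ of degree $j$ is $\sum_{|\nu|=j}f_\nu H_\nu$. Hence
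$$\mathbb Ep(g)^2\ge1/(4D). \tag{10}$$

*Step 2: the case $k\le s^{-1/2}$.* Write $g=|g|\mathbf e$, with $\mathbf e$ uniform on the sphere and independent of $|g|$. Apply Lemma 2 on every line parallel to $\mathbf e$, with $\sigma=\sqrt s|g|$ and $\ell=s^{-1/2}+\sigma$. Write $r(x,\mathbf e)$ for the radius at $x$. Since $\mathbf 1(r>\ell)\le\sqrt s\,r_\ell$,
$$S_s(f^B)\le90\sqrt s\ \mathbb E\Big[(1+|g|)e^{2\eta\ell}\int r_\ell(x,\mathbf e)\,w(x)\,dx\Big]. \tag{11}$$
At quiet points $r_\ell=0$. At rough points $r_\ell\le\ell\le32\Gamma(1+s|g|)$.

At a regular point let $T=|p(\mathbf e)|D^{j/2}$. Cauchy's estimate and (1) give
$$T\le\max_{|z|\le\sqrt D}|u(x+z\mathbf e)|\le e^{D/2}.$$
Therefore $r^2\le\max(D,-\log T)\le\frac32D-\log T$.

Let $\mathbf e_0$ maximize $|p|$ on the sphere. Then
$$\mathbb Ep(g)^2\le p(\mathbf e_0)^2\,\mathbb E|g|^{2j}\le p(\mathbf e_0)^2(k+2j)^j .$$
Given the part of $g$ orthogonal to $\mathbf e_0$, $p(g)$ is a polynomial of degree $j$ in $g\cdot\mathbf e_0$, with leading coefficient $p(\mathbf e_0)$. For each complex $\zeta$,
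$$\mathbb E\log|g\cdot\mathbf e_0-\zeta|\ge\mathbb E\log|g\cdot\mathbf e_0|>-1 .$$
Factoring the polynomial yields $\mathbb E\log|p(g)|\ge\log|p(\mathbf e_0)|-j$. Using $\mathbb E\log|g|\le\frac12\log k$, (10) and $(k+2j)/D\le3k$, we obtain
$$\mathbb E\log T\ge-\tfrac12\log4D-j-\tfrac j2\log\frac{k(k+2j)}D\ge-CD\log2k .$$
So $\mathbb Er(x,\mathbf e)\le C\Gamma\sqrt{\log2k}$ at regular points. Substituting the three cases in (11) and using (8),
$$S_s(f^B)\le(C+o(1))\big(\sqrt{k\log2k}+sk\big)S_s(f).$$
Since $sk\le1$, this is the required bound.

*Step 3: a bound free of $k$.* Let $n(x,g)$ count the zeros of $z\mapsto u(x+zg)$ in $|z|\le1/10$. Apply Lemma 1(a) to $f^B$ and the pair $(\tau g,(\tau+\sqrt s)g)$, and average over $\tau\in[-1/10,0]$. A reversal requires a zero in $[\tau,\tau+\sqrt s]$. Hence
$$S_s(f^B)\le(1+o(1))\int\mathbb E\min(1,10\sqrt s\,n)\,w. \tag{12}$$

Let $\mu=\max_{|z|\le1/10}|u(x+zg)|$. Jensen's formula on the circle of radius $2/5$ about a maximizer gives
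$$n\log2\le\log(1+\sqrt M)+\log(1/\mu).$$
If $n\ge1$ then $M\ge1$. So $n\le2M+2\log^+(1/\mu)$ everywhere, and $n\le4M$ at quiet points.

At a regular point $\mu\ge10^{-j}|p(g)|$. By (10) and anti-concentration,
$$\mathbb E\log^+(1/\mu)\le j\log10+\tfrac12\log4D+\int_0^\infty\min(1,Cje^{-t/j})\,dt\le C\Gamma^2\log(1/s),$$
where the integral is omitted if $j=0$. Now use $\min(1,a+b)\le a+\sqrt b$ at regular points, and $1\le32\sqrt s\,\Gamma$ at rough points. At every point,
$$\mathbb E\min(1,10\sqrt s\,n)\le C\sqrt s\,\mathbb EM+Cs^{1/4}\sqrt{\log(1/s)}\ \Gamma .$$
Insert this in (12), and apply Lemma 3, Lemma 1(b) and (8). The result is $K_k\le Cs^{-1/4}\sqrt{\log(1/s)}$, which is the required bound for $k>s^{-1/2}$. ■

**Remark 3.** The proof also works with $w\equiv1$, with no $o(1)$ terms. Then $S_s(f)/\sqrt s$ tends, as $s\to0$, to $\sqrt{2/\pi}$ times the perimeter of $\{f=1\}$. So one vote multiplies the surface area of any decision boundary by at most $C\sqrt{k\log2k}$, whatever the resample size.

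### 4.2 Lower bound

**Proposition 4.** *(a) For all $k$ and $\lambda$, $\;K_k(\lambda)\ge c\sqrt\kappa$.*

*(b) For $\lambda\ge2$,*
$$c\,\lambda^{1/4}\sqrt{\log\lambda}\ \le\ \sup_kK_k(\lambda)\ \le\ C\,\lambda^{1/4}\sqrt{\log\lambda}.$$

**Proof:** Both constructions hide a parity function in the rule, and the vote uncovers it. Let $\chi(y)=\prod_{i=1}^d\cos y_i$, with $1\le d\le s^{-1/2}$. We first show that there are universal $c_0,C_0>0$ with the following property. If $f$ is periodic and, for some $\gamma>0$,
$$|u-\gamma\chi|\le\gamma e^{-C_0d}\quad\text{outside a set of density }c_0, \tag{13}$$
then
$$\bar S_s(f^B)\ge c_0d\sqrt s/2. \tag{14}$$

Put $l=\lceil1/(d\sqrt s)\rceil$ and $t=l^2s$, so that $1/d\le\sqrt t\le2/d$. For uniform $y$, noise of variance $t$ reverses the signs of the $d$ factors independently, each with a probability $p_t\in[c/d,1/2]$. Hence
$$\bar S_t(\operatorname{sgn}\chi)=\tfrac12\big(1-(1-2p_t)^d\big)\ge5c_0$$
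for a universal $c_0$. The mean of $-\log|\chi|$ is $d\log2$. With $C_0=1/c_0$, Markov's inequality and (13) give $f^B=\operatorname{sgn}\chi$ outside a set of density $2c_0$. Thus $\bar S_t(f^B)\ge c_0$. Splitting a displacement into $l$ equal steps gives $\bar S_t\le l\bar S_s$, and (14) follows.

(a) Since $K_k\ge1$, we may assume that $k\ge2$ and $s\le1$. Let $d=\min(k-1,\lfloor s^{-1/2}\rfloor)\ge\kappa/2$. With $F$ from (5), take
$$f(x,y)=F(x;a\chi(y)/4),\qquad a=\pi/\omega,\qquad\omega=C_1\sqrt d .$$
The mean of $f$ over $x$ is $\chi/2$, and its other Fourier coefficients in $x$ have modulus at most one. Therefore
$$\big|u-\tfrac12e^{-d/2}\chi\big|\le2\sum_{l\ge1}e^{-l^2\omega^2/2},$$
which gives (13) for a large universal $C_1$.

There are two interfaces in each period $2a$, and $|\nabla\chi|\le\sqrt d$. Hence $\bar S_s(f)\le\sqrt s/a+\sqrt{ds}/4\le C\sqrt{ds}$. With (14), the ratio is at least $c\sqrt d$.

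(b) The upper bound is Proposition 3. For the lower bound we may assume that $s$ is small. Put
$$\varepsilon=\sqrt s,\qquad j=\Big\lfloor\frac{s^{-1/2}}{\log(1/s)}\Big\rfloor,\qquad d=\Big\lfloor\frac{j\log j}{8C_0+8}\Big\rfloor .$$
Then $1\le d\le s^{-1/2}$ and $\varepsilon\ge e^{-j}$.

*A function of one variable with a very flat margin.* Norms here are in the Gaussian $L^2$ space. Let $F_0(z)=\operatorname{sgn}\cos\omega z$, with $\omega=C_2\sqrt j$. The projection of $e^{i\omega z}$ on polynomials of degree at most $j$ has squared norm
$$\Pr(\mathrm{Poisson}(\omega^2)\le j)\le2^je^{-\omega^2/2}.$$
Summing over harmonics, the projection $\bar F_0$ of $F_0$ satisfies $\|\bar F_0\|\le C2^{j/2}e^{-\omega^2/4}$.

Let $E=\{z:z^2\le8(j+1)\}$. For a polynomial $p$ of degree at most $j$, the Hermite recurrence gives $\|zp\|^2\le4(j+1)\|p\|^2$. Hence $\|p\mathbf 1_E\|^2\ge\frac12\|p\|^2$. Inverting this Gram form, we find such a $p$ with $\|p\|\le2\|\bar F_0\|/\varepsilon$ for which
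$$\Psi=(1-\varepsilon)F_0+\varepsilon q,\qquad q=p\mathbf 1_E,$$
is orthogonal to all polynomials of degree at most $j$. Cramér's bound $|H_i(z)|\le1.1e^{z^2/4}$ gives $|q|\le e^{Cj-\omega^2/4}\le1/2$ for a large universal $C_2$. As in (1), for large $j$,
$$|P_1\Psi(z)|\le\Big(\sum_{i>j}\frac{z^{2i}}{i!}\Big)^{1/2}\le j^{-j/4}\qquad\text{whenever }z^2\le4/c_0. \tag{15}$$

*A periodic index that stays in this range.* Let
$$X(x)=\Big(\frac2{n(1-e^{-1})}\Big)^{1/2}\sum_{i=1}^n\cos x_i .$$
For uniform $x$, it has mean zero and variance less than 2. Given $x$, the variable $X(x+\xi)$ has mean $e^{-1/2}X(x)$, and its variance tends to one in probability as $n\to\infty$. The function $\Psi$ is bounded and almost everywhere continuous. By the central limit theorem,
$$P_1[\Psi\circ X]-(P_1\Psi)(e^{-1/2}X)\to0\quad\text{in measure}.$$
For large $n$, (15) and Chebyshev's inequality then give $|P_1[\Psi\circ X]|\le2j^{-j/4}$ outside a set of density $c_0$.

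The pair $(X(x),X(x+\sqrt s\xi))$ tends to a Gaussian pair with equal variances and correlation $e^{-s/2}$. The difference of that pair has mean absolute value at most $C\sqrt s$, and is independent of its midpoint. The jumps of $F_0$ are $\pi/\omega$ apart. Hence $\bar S_s(F_0\circ X)\le C\omega\sqrt s$ for large $n$.

*The rule.* Add one coordinate $x_0$, and let $\zeta$ be the fractional part of $Lx_0$. Put $\tilde q=q(X(x))+\chi(y)/2\in[-1,1]$, and
$$f(x_0,x,y)=\begin{cases}1&\text{if }\zeta<\varepsilon(1+\tilde q)/2,\\-1&\text{if }\varepsilon(1+\tilde q)/2\le\zeta<\varepsilon,\\F_0(X(x))&\text{if }\zeta\ge\varepsilon.\end{cases}$$
This rule differs from $F_0\circ X$ on a set of density at most $\varepsilon$. So $\bar S_s(f)\le2\varepsilon+C\omega\sqrt s\le C\sqrt{js}$.

Its mean over $x_0$ is $\Psi(X)+\varepsilon\chi/2$. As $L\to\infty$, the other Fourier modes in $x_0$ vanish uniformly from $u$. With $\gamma=\varepsilon e^{-d/2}/2$ and $L$ large, we have outside a set of density $c_0$
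$$|u-\gamma\chi|\le3j^{-j/4}\le\tfrac12e^{-j}j^{-j/8}\le\gamma e^{-C_0d}.$$
By (14), the ratio $\bar S_s(f^B)/\bar S_s(f)$ is at least $cd/\sqrt j\ge cs^{-1/4}\sqrt{\log(1/s)}$. ■

All the rules constructed in Propositions 2 and 4 satisfy Assumption 3.

## 5 Median-Bagging Predictor for Quantile Variable

Let $q(Z_t)$ be a forecast of the conditional $\alpha$-quantile, where $q:\mathbb R^k\to\mathbb R$ is measurable. Its counterpart to voting is the bootstrap median, which Bühlmann (2003) calls bragging. Let $q^B(x)$ be the lower median of $q(x+\sqrt v\xi)$. Measure revisions with the check function $\rho_\alpha(z)=[\alpha-\mathbf 1(z<0)]z$:
$$I_{s,\alpha}(q)=\int\mathbb E\,\rho_\alpha\big(q(\theta+W')-q(\theta+W)\big)\,w(\theta)\,d\theta .$$

**Proposition 5.** *For every $\alpha\in(0,1)$,*
$$\limsup_{\eta\to0}\ \sup_q\frac{I_{s,\alpha}(q^B)}{I_{s,\alpha}(q)}=K_k(v/s),$$
*where the supremum is over $q$ with $0<I_{s,\alpha}(q)<\infty$.*

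**Proof:** The revision has a symmetric distribution, so its expected check loss is half its mean absolute value. With $f_a=\operatorname{sgn}(q-a)$, this gives
$$I_{s,\alpha}(q)=\tfrac12\int_{\mathbb R}I_s(f_a)\,da .$$
Also, $q^B(x)>a$ exactly when $\Pr(q(x+\sqrt v\xi)>a)>1/2$. Thus $\operatorname{sgn}(q^B-a)=f_a^B$. For each $\eta$, integration over $a$ bounds the ratio for $q$ by the supremum over binary rules. Taking $q=f$ gives the reverse inequality. ■

## 6 Conclusions

We have shown that a majority vote can stabilize a binary predictor without softening its threshold. With two or more estimates, it is safe for every predictor exactly when resampling perturbs the estimates as much as retraining does. For the variance, this calls for half-size bootstrap samples. With any other choice some predictor becomes less stable. The worst factor lies between $c\sqrt\kappa$ and $C\sqrt{\kappa\log2\kappa}$, and the upper order is attained when the dimension is unrestricted.

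These results concern the large sample limit with the full bootstrap distribution, averaged over the local parameter. They measure instability and do not rank expected forecast costs. The unfavorable rules are artificial, so they limit what can be guaranteed rather than describe typical forecasts. We have not closed the gap of $\sqrt{\log k}$ at fixed $k$, and we have not decided whether $v=s$ is necessary when $k=1$.

## Appendix

**Proof of Lemma 1:** (a) Put $\Delta=U'-U$, and write $U=a\Delta+V$ with $V$ independent of $\Delta$ and $|a|\le\sqrt{T/s}$. Substituting $y=x+U$, the integral becomes
$$\int\mathbb E\big[\mathbf 1(f(y)\ne f(y+\Delta))\,w(y-a\Delta-V)\big]dy .$$
For $\eta\le1$, replacing the weight by $w(y)$ changes it by at most $\eta e^{|a\Delta|+|V|}w(y)$. The $N(0,sI)$ density multiplied by $e^{|a\Delta|}$ is at most a constant times the $N(0,2sI)$ density. So the error is at most $\eta S_{2s}(f)$ times a constant that depends only on $k,s,T$. Finally, a step of variance $2s$ is the sum of two independent steps of variance $s$. This gives $S_{2s}(f)\le(1+\mathbb Ee^{\sqrt s|\xi|})S_s(f)$.

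(b) Let $n=\max(2,\lceil\sqrt{t/s}\,\rceil)$. There are points $a_0=0,a_1,\dots,a_n$ in the plane with $|a_i-a_{i-1}|=\sqrt s$ and $|a_n|=\sqrt t$. Put $U_i=a_{i1}\xi+a_{i2}\xi'$. A disagreement between $f(x)$ and $f(x+U_n)$ requires one at some consecutive pair. Apply (a) to each pair. ■

**Proof of Lemma 2:** We may assume that $U\not\equiv0$. The function $r$ is finite, and it is positive at the zeros of $U$. By inclusion of discs it is 1-Lipschitz.

Fix $\tau$ with $r=r(\tau)>0$. Choose $z_0$ with $|z_0-\tau|\le r$ and $|U(z_0)|\ge e^{-r^2}$. On the circle $|z-z_0|=4r$ we have $\log|U|\le25r^2/2$. By Jensen's formula, the disc $|z-\tau|\le r$ contains at most $13.5r^2/\log2\le20r^2$ zeros. In particular, it contains none if $r<1/5$.

A sign reversal at a point $\tau$ with $r(\tau)\le\ell$ requires a zero $\tau_0\in[\tau,\tau+\sigma]$ with $r_0=r(\tau_0)\le2\ell$. On the interval $|\tau-\tau_0|\le r_0/2$ we have $r_0/2\le r(\tau)\le3r_0/2$. Hence
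$$w(\tau_0)\le\tfrac32e^{\eta\ell}\int\frac{\mathbf 1(|\tau-\tau_0|\le r(\tau)\le3\ell)}{r(\tau)}\,w(\tau)\,d\tau .$$
Summing over these zeros and using the count above,
$$\sum w(\tau_0)\le30e^{\eta\ell}\int r\,\mathbf 1(1/5\le r\le3\ell)\,w\le90e^{\eta\ell}\int r_\ell\,w .$$
The reversals due to $\tau_0$ lie in $[\tau_0-\sigma,\tau_0]$, which has weight at most $\sigma e^{\eta\ell}w(\tau_0)$. ■

**Proof of Lemma 3:** We first show that, for real $b$ with $b^2<1/2$,
$$\mathbb E|u(y+ibg)-f(y)|^2\le4\Pr\big(f(y+\sqrt{1-b^2}\,\xi)\ne f(y)\big). \tag{16}$$
With $\phi=f(y+\cdot)-f(y)$, we have
$$u(y+ibg)-f(y)=\mathbb E_\xi\big[\phi(\xi)e^{ibg\cdot\xi+b^2|g|^2/2}\big].$$
Take the squared modulus and integrate over $g$. The left side of (16) becomes
$$\mathbb E\Big[\phi(\xi)\phi(\xi')\,(1-2b^2)^{-k/2}\exp\Big(-\frac{b^2|\xi-\xi'|^2}{2(1-2b^2)}\Big)\Big].$$
The factor that multiplies $\phi(\xi)\phi(\xi')$ is a likelihood ratio. Under the new law, $\xi+\xi'$ and $\xi-\xi'$ are independent and Gaussian, with coordinate variances $2$ and $2(1-2b^2)$. Both $\xi$ and $\xi'$ are then $N(0,(1-b^2)I)$, and the Cauchy–Schwarz inequality gives (16).

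By Cauchy's formula, $M$ is at most $C$ times the mean of $|u(x+zg)-f(x)|^2$ over $|z|=3/5$. For such a point $z=a+ib$, put $y=x+ag$. Then
$$|u(x+zg)-f(x)|^2\le2|u(y+ibg)-f(y)|^2+2|f(y)-f(x)|^2 .$$
The second term contributes $8S_{a^2}(f)$.

In the first term, change variables from $x$ to $y$ and use $w(x)\le w(y)e^{\eta(1+|g|^2)/2}$. The factor $e^{\eta|g|^2/2}$ multiplies the expectation by $(1-\eta)^{-k/2}$ and replaces $b$ by $b'=b/\sqrt{1-\eta}$. For $\eta<1/4$ we have $b'^2<1/2$. By (16), this term contributes at most $(8+o(1))S_{1-b'^2}(f)$. ■
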